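\documentclass[10pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amssymb,amsmath,amsthm,enumerate}

\newtheorem{thm}{Theorem}
\newtheorem{prp}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\dd}{\mathbf{d}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\diag}{diag}

\title{An Additive Covariance-Hessian Relation for Evolution Strategies\\ at Every Population Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the covariance matrix $\cC$ of the individuals selected by an Evolution Strategy that samples isotropic Gaussian mutations on a positive quadratic function with Hessian $\cH$. Shir and Yehudayoff proved that, on each fixed landscape, $\cC^{-1}$ becomes proportional to $\cH$ as the population size $\lambda$ tends to infinity. We prove a relation that holds for every $\lambda\ge2$: up to an error bounded with absolute constants, $\cC^{-1}$ is the sum of the identity, a multiple of $\cH$, and an explicit rank-one matrix along the mean step. On the hyperplane orthogonal to the mean step, $\cC^{-1}-\I$ is therefore proportional to $\cH$ with relative spectral error $O(1/\log\lambda)$, uniformly in the dimension, the condition number and the location of the optimum. If $\cH$ has large stable rank $r$, then $\lambda=2$ already gives the curvature in every direction of that hyperplane, up to a common scale, within a factor $1+O(r^{-1/2})$. Both rates are optimal. The results extend to $(\mu,\lambda)$-selection with $\lambda\ge2\mu$, and they imply the earlier limit theorem with a rate of convergence.
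\end{abstract}

\section{Introduction}

Evolution Strategies (ESs) minimize a function by drawing Gaussian candidates and retaining the best ranked ones. A long-standing explanation of their success is that the retained candidates carry second-order information about the landscape \cite{Rudolph}. For algorithms that adapt the mutation distribution, learning of the inverse Hessian has been established in several settings: natural gradient models with an infinite population \cite{Akimoto,Beyer}, a strategy that estimates curvature from function values \cite{GK}, and a version of the CMA-ES \cite{Gissler}.

Shir and Yehudayoff asked what selection achieves without any adaptation. Following work on sampling at the optimum \cite{SRY,SY17}, they proved that the covariance $\cC$ of the best of $\lambda$ isotropic mutations, drawn around an arbitrary point, satisfies $\alpha\cC\cH\to\I$ for suitable scalars $\alpha$ as $\lambda\to\infty$ \cite{SY}. The landscape is fixed in this limit, and no rate is given. Their simulations show the convergence slowing down with the dimension, the condition number and the distance to the optimum, and they regard the required populations as impractical.

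The present study shows that the Hessian is visible in $\cC$ long before that limit is reached. Let $\cE$ be the mean selected step and let $r=\operatorname{tr}(\cH^2)/\|\cH\|^2$ be the stable rank of $\cH$. For explicit scalars $t>0$ and $h\ge1$, and for \emph{every} $\lambda\ge2$, we prove that
\begin{equation}\label{eq:intro}
\cC^{-1}=\I+t\cH+\frac{\cE\cE^T}{h}+O\Big(\frac{\I}{r}+\frac{\cE\cE^T}{h^2}\Big)
\end{equation}
as quadratic forms, with an absolute constant. The error $\I/r$ may be replaced by $t\|\cH\|\,\I/\log\lambda$ or, for large $r$, by $t\cH/\sqrt r$. Theorem~\ref{thm:main} gives the complete statement. It strengthens the theorem of \cite{SY} in three ways.
\begin{enumerate}[(i)]
\item On a fixed landscape, $t$ grows like $\lambda^{2/n}$ in dimension $n$ while the other terms stay bounded. This recovers $t\cC\cH\to\I$, with a rate.
\item On $\cE^\perp$, the matrix $(\cC^{-1}-\I)/t$ approximates $\cH$ \emph{uniformly over all dimensions and landscapes}. The population needed depends only on the desired accuracy.
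\item For large $r$, no growth of the population is needed. Competitions between two individuals reveal the Hessian on $\cE^\perp$, including its smallest curvatures.
\end{enumerate}
The precision of \eqref{eq:intro} is essential for (ii) and (iii). In high dimension $t\cH$ can be a vanishing perturbation of $\I$, so an estimate of $\cC$ up to a constant factor, or even up to an unspecified factor $1+o(1)$, would not detect it.

Section~\ref{sec:model} describes the model, reviews related results and derives an exact formula for $\cC$. Section~\ref{sec:main} proves the additive relation, Section~\ref{sec:sharp} shows that its rates cannot be improved, and Section~\ref{sec:disc} discusses its scope. A contour integral is evaluated in the appendix.

\section{Statistical Learning with a Finite Population}\label{sec:model}

Our research question is the following.
\begin{quote}
For a given population size, how accurately does the covariance of the selected individuals display the Hessian, in the worst case over quadratic landscapes and sampling points?
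\end{quote}

\subsection{The Model}

Let $\cH$ be a positive definite $n\times n$ matrix with eigenvalues $\Delta_1\ge\dots\ge\Delta_n>0$, let $x^*\in\R^n$, and put
\[
J(x)=\tfrac12(x-x^*)^T\cH(x-x^*).
\]
The factor $\frac12$, absent in \cite{SY}, does not affect ranks. Fix integers $\mu\ge1$ and $\lambda\ge2\mu$. Draw $\lambda$ independent copies of $z\sim\mathcal N(0,\I)$, and let $y$ be a uniformly random one of the $\mu$ copies with the smallest values of $J$. We write $\cE=\E y$ and $\cC=\operatorname{Cov}(y)$. Thus $\cC$ is the limit of the empirical covariance of all survivors of repeated competitions. For $\mu=1$ it is the matrix in the theorem of \cite{SY}.

Let $F(v)=\Pr[J(z)\le v]$. This function is continuous, and it is log-concave by Pr\'ekopa's theorem that marginals of log-concave functions are log-concave \cite{Prekopa}. The \emph{threshold} $B$ is the $(\mu+1)$-th smallest objective value, and the \emph{winning margin} is $\Gamma=B-J(y)$. We use two standard facts on order statistics. First, $F(B)$ has the distribution $\mathrm{Beta}(\mu+1,\lambda-\mu)$. Second, given $B=v$, the vector $y$ is distributed as $z$ conditioned on $J(z)\le v$.

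Unless stated otherwise, $c$ and $K$ denote positive absolute constants, and the constants in $O(\cdot)$, $\lesssim$ and $\asymp$ are absolute. The norm $\|\cdot\|$ is Euclidean or spectral, $\|\cdot\|_F$ is the Frobenius norm, and $\preceq$ is the order of quadratic forms.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\hline
Term & Definition & Notation\\
\hline
selection pressure & $\log(\lambda/\mu)\ge\log2$ & $L$\\
stable rank & $\operatorname{tr}(\cH^2)/\|\cH\|^2\in[1,n]$ & $r$\\
threshold & best rejected objective value & $B$\\
winning margin & $B-J(y)$ & $\Gamma$\\
coefficients and remainder & Eq.~\eqref{eq:def} & $t,\ h,\ \Omega$\\
\hline
\end{tabular}
\caption{Notation used throughout.}
\end{table}

\subsection{Previous Results}

The closest results concern $\mu=1$. For $x^*=0$, the matrices $\cC$ and $\cH$ commute \cite{SRY,SY17}. For every fixed $\cH$ and $x^*$, there are $\alpha>0$ with $\alpha\cC\cH\to\I$ as $\lambda\to\infty$ \cite[Theorem~1]{SY}. We also draw on ideas from three other areas.
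\begin{enumerate}[(i)]
\item Moments of a Gaussian truncated to a fixed ellipsoid can be expressed through distribution functions of quadratic forms \cite{Tallis,AB}. Proposition~\ref{prp:exact} is a formula of this type. For centered truncation, Palombi and Toti \cite{PT} invert such formulas by a perturbation series around a multiple of the identity.
\item In quantitative genetics, Lande and Arnold \cite{LA} measure the curvature of fitness by the change in covariance, corrected by the outer product of the change in mean.
\item Replacing a constraint on $J$ by a weight $e^{-sJ}$ underlies the saddlepoint method \cite{Daniels}. The accompanying rank-one correction to covariances is the Lebowitz--Percus--Verlet formula \cite{LPV}; see \cite{CO} for a proof in the thermodynamic limit.
\end{enumerate}
These ideas suggest the form of \eqref{eq:intro}. Our task is to bound its error for an arbitrary spectrum, an arbitrary optimum and a random threshold, without taking any limit.

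\subsection{The Covariance Matrix in Terms of the Winning Margin}

Let $\xi,\xi'$ be standard exponential variables, independent of each other and of the sample. Define
\[
R(\Delta)=\Pr[\Delta\xi\le\Gamma]=1-\E e^{-\Gamma/\Delta},\qquad R_i=R(\Delta_i),\qquad R_{ij}=\Pr[\Delta_i\xi+\Delta_j\xi'\le\Gamma].
\]

\begin{prp}\label{prp:exact}
If $\cH=\diag(\Delta_1,\dots,\Delta_n)$, then
\[
\cE_i=(1-R_i)x_i^*,\qquad \cC_{ij}=R_i\mathbf 1_{i=j}+x_i^*x_j^*\,(R_{ij}-R_iR_j).
\]
\end{prp}

\begin{proof}
For $s>0$ put
\[
S_i(s)=\frac1{1+s\Delta_i},\qquad a_i(s)=1-S_i(s),\qquad m_i(s)=a_i(s)x_i^*.
\]
Completing the square gives
\begin{equation}\label{eq:laplace}
\cL(s):=\E e^{-sJ(z)}=\prod_i S_i(s)^{1/2}\exp\big(-\tfrac12a_i(s)(x_i^*)^2\big).
\end{equation}
It also shows that the law $P_s$ with density $e^{-sJ}/\cL(s)$ relative to $\mathcal N(0,\I)$ is Gaussian, with mean $m(s)$ and covariance $S(s)=\diag(S_i(s))$. Hence
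\begin{align*}
\E\big[(z_i-x_i^*)e^{-sJ(z)}\big]&=-x_i^*S_i(s)\cL(s),\\
\E\big[(z_i-x_i^*)(z_j-x_j^*)e^{-sJ(z)}\big]&=\big(S_i(s)\mathbf 1_{i=j}+x_i^*x_j^*S_i(s)S_j(s)\big)\cL(s).
\end{align*}
Since $S_i(s)=\E e^{-s\Delta_i\xi}$, uniqueness of Laplace transforms yields
\begin{align*}
\E\big[(z_i-x_i^*)\mathbf 1_{J(z)\le v}\big]&=-x_i^*\,\E F(v-\Delta_i\xi),\\
\E\big[(z_i-x_i^*)(z_j-x_j^*)\mathbf 1_{J(z)\le v}\big]&=\mathbf 1_{i=j}\,\E F(v-\Delta_i\xi)+x_i^*x_j^*\,\E F(v-\Delta_i\xi-\Delta_j\xi').
\end{align*}
Divide by $F(v)$, use $\Pr[\Gamma\ge x\mid B=v]=F(v-x)/F(v)$, and average over $B$. This gives the first two moments of $y-x^*$, and the claim follows.
\end{proof}

For any $\cH$, diagonal or not, we define $t>0$, $h\ge1$ and $\Omega$ by
\begin{equation}\label{eq:def}
\boxed{\ \frac{1}{1+t\|\cH\|}=R(\|\cH\|),\qquad h=1+\tfrac12\big\|t\cH(\I+t\cH)^{-1}\big\|_F^2,\qquad \Omega=\cC^{-1}-\I-t\cH-\frac{\cE\cE^T}{h}.\ }
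\end{equation}

\section{The Additive Relation}\label{sec:main}

Until Section~\ref{sec:general}, the Hessian is $\diag(\Delta_1,\dots,\Delta_n)$. We first match each threshold with a Gaussian law $P_s$. We then write $\cC$ as an average over a complex parameter near $s$, expand this average, and invert the result.

\subsection{Matching a Threshold with a Gaussian Law}

In this subsection $a_i,S_i,m_i$ are evaluated at a variable $s>0$, and a dot denotes $s\,d/ds$. Put
\begin{gather*}
q_i=S_i^{1/2}m_i,\qquad W=\tfrac12\sum_ia_i^2+\|q\|^2,\qquad V=1+W,\\
v(s)=\frac1s+\E_{P_s}J,\qquad \Phi=\tfrac12\sum_i\big(\log(1+s\Delta_i)-a_i\big)+\tfrac12\|m\|^2+\tfrac12\log V.
\end{gather*}
Under $P_s$, the variable $sJ$ is distributed as $\frac12\sum_ia_i(z_i-S_i^{1/2}x_i^*)^2$, whose variance is $W$. Therefore $\dot v=-V/s$, and $v$ decreases from $\infty$ to $0$. By \eqref{eq:laplace}, the relative entropy of $P_s$ with respect to $\mathcal N(0,\I)$ is
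\begin{equation}\label{eq:kl}
1-sv(s)-\log\cL(s)=\Phi-\tfrac12\log V.
\end{equation}

\begin{lem}\label{lem:tilt}
The function $\Phi$ increases from $0$ to $\infty$, and the following hold for all $s>0$.
\begin{enumerate}[(i)]
\item $(2-3a_1)W\le\dot W\le2W$ and $W/2\le\dot\Phi\le2W$. In particular, $|\dot W|\le4\dot\Phi$.
\item $W\ge ra_1^2/2$, \ $\frac14\sum_ia_i^2\le\Phi\le\frac32(1+s\Delta_1)W$, \ and $W\ge\min\{1/8,\Phi/3\}$.
\item $F(v(s))\asymp\cL(s)e^{sv(s)}/\sqrt V=e^{1-\Phi}$.
\item If $F(v(s))\le7/8$, then $\Phi\gtrsim1$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) From $\dot a_i=a_iS_i$ we get
\[
\dot W=\sum_i\tfrac12a_i^2(2-2a_i)+\sum_iq_i^2(2-3a_i),\qquad \dot\Phi=W+\frac{\dot W}{2V}.
\]
The inequalities follow. The limits of $\Phi$ are clear from its definition.

(ii) The first bound follows from $a_i/a_1\ge\Delta_i/\Delta_1$. The second follows from
\[
a_i^2/2\le\log(1+s\Delta_i)-a_i\le(1+s\Delta_i)a_i^2,\qquad \|m\|^2\le(1+s\Delta_1)\|q\|^2,\qquad \log V\le W.
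\]
For the third, use the first when $s\Delta_1\ge1$ and the second otherwise.

(iii) Under $P_s$, the variable $sJ+\xi$ has mean $sv(s)$, variance $V$, and the log-concave density $e^{-x}F(x/s)/\cL(s)$. A log-concave density on $\R$ with variance $V$ takes a value between $1/(8\sqrt V)$ and $1/\sqrt V$ at its mean \cite[Lemma~5.5]{LV}. The equality is \eqref{eq:kl}.

(iv) Chebyshev's inequality gives $P_s[J>v(s)]\le W\le e^{2\Phi}-1$. By \eqref{eq:kl} and Pinsker's inequality,
$1/8\le1-F(v(s))\le e^{2\Phi}-1+\sqrt{\Phi/2}$.
\end{proof}

Let $\gamma$ be the union of the two rays $\{xe^{\pm2\pi\mathrm i/3}:x\ge0\}$, oriented upwards. Note that
\begin{equation}\label{eq:sector}
|1+\omega|\ge\tfrac12(1+|\omega|)\qquad\text{whenever }|\arg\omega|\le2\pi/3.
\end{equation}
The next lemma is proved in Appendix~\ref{app}.

\begin{lem}\label{lem:contour}
For every $s>0$ there is a complex measure $\pi_s$ on $\gamma$, of total mass $1$, such that for all $\Delta,\Delta'\ge0$,
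\begin{equation}\label{eq:rep}
\frac{\E F(v(s)-\Delta\xi-\Delta'\xi')}{F(v(s))}=\int_\gamma\frac{\pi_s(dw)}{(1+\sigma\Delta)(1+\sigma\Delta')},\qquad\sigma=s(1+w).
\end{equation}
For each integer $k\ge0$ we have $\int|w|^k\,|d\pi_s|\lesssim_kV^{-k/2}$. Moreover,
\begin{equation}\label{eq:wmom}
\int w\,d\pi_s=O(V^{-1}),\qquad\int w^2\,d\pi_s=-V^{-1}+O(V^{-2}),\qquad\int w^3\,d\pi_s=O(V^{-2}).
\end{equation}
\end{lem}

\subsection{The Random Threshold}\label{sec:threshold}

Let $s_0$ solve $\Phi(s_0)=L$. Replacing $\cH$ by $s_0\cH$ leaves $\cC$, $\cE$, $t\cH$, $h$ and $r$ unchanged. We may therefore assume that
\[
\Phi(1)=L.
\]
\textbf{From now on, $a_i,S_i,S,m,q,W,V$ without an argument are evaluated at $s=1$.} By Lemma~\ref{lem:tilt}(ii), $W(s)\ge1/8$ for $s\ge1$. In particular $V\asymp W$.

Define the random variables $\tau$ and $D$ by $v(\tau)=B$ and $D=\Phi(\tau)-L$. Lemma~\ref{lem:tilt}(iii) gives $e^{-D}\asymp\lambda F(B)/\mu$. The beta distribution satisfies $\E F(B)^{-1}=\lambda/\mu$ and $\E(\lambda F(B)/\mu)^k\le(k+1)!$, so
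\begin{equation}\label{eq:D}
\E e^{D}\lesssim1,\qquad\E e^{-kD}\lesssim_k1\quad(k=1,2,\dots).
\end{equation}
Lemma~\ref{lem:tilt}(i) also gives
\begin{equation}\label{eq:Wlip}
|W(s)-W|\le4|D|\qquad\text{for $s$ between $1$ and $\tau$}.
\end{equation}

\begin{lem}\label{lem:lower}
We have $\cC\succeq cS/V$. For every $\Delta>0$, $R(\Delta)\gtrsim1/(1+\Delta)$ and $1-R(\Delta)\gtrsim\Delta/(1+\Delta)$.
\end{lem}

\begin{proof}
By \eqref{eq:D}, the event $|D|\le K$ has probability at least $1/2$ for a suitable $K$. On this event $V(\tau)\lesssim V$ by \eqref{eq:Wlip}, and $\tau\lesssim1$ because $\dot\Phi\ge1/16$ on $[1,\infty)$.

Given $B$, the density of $y$ relative to $P_\tau$ is at most $\cL(\tau)e^{\tau B}/F(B)\lesssim\sqrt{V(\tau)}$. For $u\ne0$, the conditional density of $u\cdot y$ is thus $O\big(\sqrt{V(\tau)/u^TS(\tau)u}\,\big)$. A density bounded by $M$ has variance at least $1/(12M^2)$. Hence $\operatorname{Cov}(y\mid B)\succeq cS(\tau)/V(\tau)$. Averaging over the event above proves the first claim.

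By \eqref{eq:sector} and Lemma~\ref{lem:contour},
\[
\Pr[\Delta\xi>\Gamma\mid B]=\int\frac{\sigma\Delta}{1+\sigma\Delta}\,d\pi_\tau\lesssim\tau\Delta.
\]
So $R(c)\ge1/4$ for some $c$. The function $R(\Delta)$ decreases and $\Delta R(\Delta)$ increases, which proves the second claim.

For the third, define $v_j=v(s_j)$ by $F(v_1)=3\mu/(2\lambda)$ and $F(v_2)=7\mu/(4\lambda)\le7/8$. Lemma~\ref{lem:tilt} gives $\Phi(s_j)=L+O(1)$. It also gives $W(s)\gtrsim1$, and hence $\dot\Phi(s)\asymp V(s)\ge1$, for $s\ge\min\{1,s_2\}$. Therefore $s_1\asymp s_2\asymp1$ and
\[
v_2-v_1=\int_{s_2}^{s_1}\frac{V(s)}{s^2}\,ds\lesssim\Phi(s_1)-\Phi(s_2)\lesssim1.
\]
By concavity, $\log F$ has slope at least $c$ on $(0,v_1]$. When $B\le v_1$, we thus have $\Pr[\Gamma\ge x\mid B]\le e^{-cx}$, and so $\E[e^{-\Gamma/\Delta}\mid B]\ge c\Delta/(1+c\Delta)$.

Finally, the number of objective values below $v_1$ is binomial with mean $3\mu/2$. A binomial variable whose mean exceeds $1$ is at least its mean with probability greater than $1/4$ \cite{GM}. Hence $\Pr[B\le v_1]\ge1/4$.
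\end{proof}

\subsection{Moment Estimates}

For a function $f$ of $B$ and $w\in\gamma$, write $\av f=\E\int f\,d\pi_\tau$. Let $\sigma=\tau(1+w)$. For $a\in[0,a_1]$ put
\[
N_a(\sigma)=1-a+a\sigma,\qquad\zeta_a=\frac{\sigma-1}{N_a(\sigma)}.
\]
These quantities enter \eqref{eq:rep} through the identity
\begin{equation}\label{eq:resolvent}
\frac1{1+\sigma\Delta}=(1-a)(1-a\zeta_a)\qquad\text{for }a=\frac\Delta{1+\Delta}.
\end{equation}
We expand around a reference value $a_*$, and treat two choices together:
\[
\text{case (a): }a_*=a_1;\qquad\qquad\text{case (b): }a_*=0\text{ and }r\ge r_0.
\]
Here $r_0$ is a large absolute constant. Subscripts $i$ and $*$ abbreviate $a_i$ and $a_*$. We write $\zeta=\zeta_*$, and $p$ for the complex vector with entries $p_i=q_i\zeta_i$.

With $D_\pm=\max\{\pm D,0\}$, let
\[
Y=(1+|D|)e^{16D_-}\ \text{ in case (a)},\qquad Y=(1+|D|)e^{16D_-+36D_+/r}\ \text{ in case (b)}.
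\]
For deterministic $x\ge0$, the symbol $\tO(x)$ denotes a function of $(B,w)$ whose modulus or norm is at most $KY^K(1+\sqrt V|w|)^Kx$. For example, $w=\tO(V^{-1/2})$. By \eqref{eq:Wlip}, $V/V(\tau)\lesssim Y$ and $1/V(\tau)=1/V+\tO(V^{-2})$.

By \eqref{eq:D}, $\E Y^k\lesssim_k1$, provided in case (b) that $r\ge72k$. Only finitely many exponents occur below, and they do not depend on $r_0$. For $r_0$ large enough, Lemma~\ref{lem:contour} therefore justifies every use of the rule
\[
\av{\tO(x)}=O(x).
\]

\begin{lem}\label{lem:mom}
In both cases, uniformly for $a\in[0,a_1]$,
\begin{gather}
\zeta=\tO(V^{-1/2}),\qquad a\zeta_a=\tO\big(\max\{a,a_*\}V^{-1/2}\big),\qquad p=\tO(1),\label{eq:size}\\
\av\zeta=O(V^{-1}),\qquad\av{\zeta^2}=-V^{-1}+O(V^{-2}),\qquad\av{\zeta^3}=O(V^{-2}).\label{eq:zmom}
\end{gather}
In case (b), also $\zeta_a=\tO(V^{-1/2})$.
\end{lem}

\begin{proof}
We first show that
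\begin{equation}\label{eq:N}
1/N_a(\tau)\lesssim Y,\qquad\tau/N_*(\tau)\lesssim Y.
\end{equation}
Suppose that $\tau\le1$. Then $\tau/N_*(\tau)\le1$ and $N_a(\tau)\ge(1+\tau\Delta_1)/(1+\Delta_1)$. If $\Delta_1\le1$, the last ratio is at least $1/2$. Otherwise it is at least $s'/2$, where $s'=\max\{\tau,1/\Delta_1\}$. On $[s',1]$ we have $a_1(s)\ge1/2$, so $\dot\Phi\ge1/16$. Thus $1/s'\le e^{16D_-}$.

Suppose that $\tau>1$. Then $N_a(\tau)\ge1$. Put $s'=\min\{\tau,\max\{1,1/(2\Delta_1)\}\}$. For $1<s<s'$ we have $a_1(s)\le1/3$, so $\dot W(s)\ge W(s)$. Thus $W(s')\ge s'W$, and \eqref{eq:Wlip} gives $s'\le1+32D$. In case (a), $\tau/N_*(\tau)\le\min\{\tau,1/a_1\}\le3s'$. In case (b), for $s'<s<\tau$ we have $a_1(s)\ge1/3$, so $\dot\Phi\ge r/36$ and $\tau\le s'e^{36D/r}$. This proves \eqref{eq:N}.

Next put $\eta=(\tau-1)/N_*(\tau)$ and $\chi=\tau/N_*(\tau)^2$. We claim that $\eta$ and $\chi-1$ are $\tO(1/V)$. If $|D|\le W/8$, then \eqref{eq:Wlip} gives $\dot\Phi\ge W/4$ between $1$ and $\tau$. Hence $|\log\tau|\le4|D|/W\le1/2$, which implies the claim. If $|D|>W/8$, then $1\lesssim Y/V$, and the claim follows from \eqref{eq:N}.

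With $b=a_*\tau/N_*(\tau)\in[0,1]$, direct calculation and \eqref{eq:sector} give
\[
\zeta=\eta+\frac{\chi w}{1+bw}=\chi w+(\eta-\chi bw^2)+\tO(V^{-3/2}).
\]
Consequently $\zeta=\chi w+\tO(V^{-1})=\tO(V^{-1/2})$, and
\[
\zeta^2=\chi^2w^2+2\chi\eta w-2\chi^2bw^3+\tO(V^{-2}),\qquad\zeta^3=\chi^3w^3+\tO(V^{-2}).
\]
The coefficients $\eta,\chi,b$ depend only on $B$. Integrating in $w$ by \eqref{eq:wmom}, and then averaging over $B$, proves \eqref{eq:zmom}.

For the remaining bounds, \eqref{eq:sector} gives
\[
|\zeta_a|=|\zeta|\,\frac{|N_*(\sigma)|}{|N_a(\sigma)|}\le2(1+|w|)\,|\zeta|\,\frac{N_*(\tau)}{N_a(\tau)}.
\]
The last ratio is $O(Y)$ in case (b). It is at most $1$ in case (a) when $\tau\le1$. In these situations $\zeta_a=\tO(V^{-1/2})$, and $p=\tO(1)$ because $\|q\|\le\sqrt V$.

It remains to treat case (a) with $\tau>1$. Since $a/N_a(\tau)$ increases with $a$, we have $aN_*(\tau)/N_a(\tau)\le a_1$. This bounds $a\zeta_a$. To bound $p$, use $N_*(\tau)\le\tau$ and $q_i\tau/N_i(\tau)=S_i^{1/2}m_i(\tau)$ to get
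\[
\|p\|\le2(1+|w|)\,|\zeta|\,\big(\|q\|+\|m(\tau)-m\|\big).
\]
For $s\ge1$ we have $\|\dot m(s)\|=\|S(s)m(s)\|\le\sqrt{W(s)}\lesssim\dot\Phi(s)$. Hence $\|m(\tau)-m\|\lesssim D$, and $p=\tO(1)$.
\end{proof}

\subsection{The Diagonal Case}

\begin{prp}\label{prp:diag}
Under the normalization $\Phi(1)=L$, we have $t\asymp1$. For every $u\in\R^n$,
\[
|u^T\Omega u|\lesssim\frac{(\cE\cdot u)^2}{h^2}+\frac{a_1^2}{V}\|u\|^2,
\qquad\text{and, if }r\ge r_0,\qquad
|u^T\Omega u|\lesssim\frac{(\cE\cdot u)^2}{h^2}+\frac{a_1}{V}\,u^T\cH u.
\]
\end{prp}

\begin{proof}
The two bounds come from cases (a) and (b), respectively. Put
\[
\rho_a=1-a\av{\zeta_a},\qquad e_a=1+(1-a)\av{\zeta_a},\qquad t_a=\frac{e_a}{\rho_a}=1+\frac{\av{\zeta_a}}{\rho_a}.
\]
For $a=\Delta/(1+\Delta)>0$, equations \eqref{eq:rep} and \eqref{eq:resolvent} give $R(\Delta)=(1-a)\rho_a$ and $1-R(\Delta)=ae_a$. Thus $\rho_a,e_a\gtrsim1$ by Lemma~\ref{lem:lower}. In case (b), these bounds extend to $a=0$ by dominated convergence. By \eqref{eq:zmom}, each of $\rho_*,e_*,t_*$ is $\asymp1$ and equals $1+O(1/V)$. Also $1/R_i=1+t_i\Delta_i$, so $t=t_1$. Case (a) is always available, and it gives
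\begin{equation}\label{eq:t}
t\asymp1,\qquad t=1+O(1/V).
\end{equation}
In the same way, Proposition~\ref{prp:exact} becomes
\begin{equation}\label{eq:Z}
\cE_i=m_ie_i,\qquad Z:=S^{-1/2}\cC S^{-1/2}=\diag(\rho_i)+X,\qquad X=\av{pp^T}-\av p\av p^T.
\end{equation}
Transposes and dot products involve no complex conjugation.

\medskip\noindent\textbf{The diagonal part.}
Let $d_i=a_*-a_i$, $\dd=\diag(d_i)$ and $\bar a_i=\max\{a_i,a_*\}\ge|d_i|$. The identity
\begin{equation}\label{eq:diff}
\zeta_i=\zeta+d_i\zeta\zeta_i
\end{equation}
and Lemma~\ref{lem:mom} give
\begin{align}
\rho_i-\rho_*&=d_i\av{\zeta(1-a_i\zeta_i)}=O(|d_i|/V),\label{eq:rho}\\
e_i-e_*&=d_i\big(\av\zeta+S_i\av{\zeta\zeta_i}\big),\label{eq:e}\\
t_i-t_*&=d_i\big(\av{\zeta\zeta_i}/\rho_i+O(V^{-2})\big).\label{eq:ti}
\end{align}
In particular, $\rho_i=1+O(1/V)$ and $a_i|t_i-t_*|\lesssim\bar a_i|d_i|/V$. Fix $u$ and define $\delta\ge0$ by
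\[
\delta^2=\frac1V\sum_i\frac{\bar a_i|d_i|}{S_i}\,u_i^2.
\]
Since $\Delta_i=a_i/S_i$, we obtain
\begin{equation}\label{eq:diagpart}
\sum_i\frac{u_i^2}{R_i}=u^T(\I+t_*\cH)u+O(\delta^2).
\end{equation}

\medskip\noindent\textbf{The matrix $X$.}
Let $g_i=u_i/(\rho_iS_i^{1/2})$, so that $\|\dd g\|\lesssim\sqrt V\delta$. Put
\[
\theta=q\cdot g,\qquad\theta'=q\cdot\dd g=O(V\delta),\qquad\epsilon=|\theta|/V+\delta.
\]
Applying \eqref{eq:diff} twice gives $p=\zeta q+\zeta\dd p=\zeta q+\zeta^2\dd q+\zeta^2\dd^2p$. By \eqref{eq:size} and $\|\dd\|\le1$,
\begin{align*}
p\cdot g&=\zeta\theta+\zeta^2\theta'+\tO(\delta/\sqrt V),\\
(p\cdot g)^2&=\zeta^2\theta^2+2\zeta^3\theta\theta'+\tO(\epsilon^2),\\
(p\cdot g)\,p&=\zeta^2\theta q+\zeta^3(\theta\,\dd q+\theta'q)+\tO(\epsilon/\sqrt V).
\end{align*}
Now average, using \eqref{eq:zmom}. We get $\av{p\cdot g}=O(\epsilon)$ and $\av p=O(V^{-1/2})$, and then
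\begin{equation}\label{eq:X}
g^TXg=-\frac{\theta^2}V+O(\epsilon^2),\qquad Xg=-\frac\theta V\,q+O\Big(\frac\epsilon{\sqrt V}\Big).
\end{equation}
This derivation used only the relation $\|\dd g\|\lesssim\sqrt V\delta$ between $g$ and $\delta$. It therefore also applies to any unit vector $g$ with $\delta=V^{-1/2}$, and shows that
\[
\|Z-Z_0\|\lesssim1/V,\qquad Z_0:=\I-qq^T/V.
\]

\medskip\noindent\textbf{Inversion.}
Let $h_0=V-\|q\|^2=1+\frac12\sum_ia_i^2$. The least eigenvalue of $Z_0$ is $h_0/V$, and $Z_0q=(h_0/V)q$. By the last display and Lemma~\ref{lem:lower}, the least eigenvalue of $Z$ is at least $\max\{c,h_0-K\}/V\gtrsim h_0/V$. Hence
\[
\|Z^{-1}\|\lesssim\frac V{h_0},\qquad\|Z^{-1}-Z_0^{-1}\|\lesssim\frac V{h_0^2},\qquad\frac{q^TZ^{-1}q}{V^2}=\frac{\|q\|^2}{h_0V}+O(h_0^{-2}).
\]
By \eqref{eq:Z}, $S^{-1/2}u=(Z-X)g$. This gives the exact identity
\[
u^T\cC^{-1}u=\sum_i\frac{u_i^2}{R_i}-g^TXg+(Xg)^TZ^{-1}(Xg).
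\]
By \eqref{eq:X}, the last two terms add up to
\[
\frac{\theta^2}V+\frac{\theta^2\|q\|^2}{h_0V}+O\Big(\frac{\theta^2}{h_0^2}+\frac{|\theta|\epsilon}{h_0}+\epsilon^2\Big).
\]
Since $h_0+\|q\|^2=V$, combining this with \eqref{eq:diagpart} yields
\begin{equation}\label{eq:almost}
u^T(\cC^{-1}-\I-t_*\cH)u=\frac{\theta^2}{h_0}+O\Big(\frac{\theta^2}{h_0^2}+\delta^2\Big).
\end{equation}

\medskip\noindent\textbf{The rank-one term.}
We have $\cE\cdot u=\sum_iq_ig_i\rho_ie_i$. By \eqref{eq:rho} and \eqref{eq:e},
$\rho_ie_i-\rho_*e_*=d_i\big(O(1/V)+\rho_iS_i\av{\zeta\zeta_i}\big)$. Therefore
\[
\cE\cdot u-\rho_*e_*\theta=O\Big(\frac{\|q\|\,\|\dd g\|}V\Big)+\Big\langle\zeta\sum_i\rho_iS_i\,p_i\,d_ig_i\Big\rangle=O(\delta).
\]
So $\theta=(1+O(1/V))\,\cE\cdot u+O(\delta)$. Next, $h=1+\frac12\sum_ia_i(t)^2$, and $a_i(t)/a_i$ lies between $1$ and $t$. By \eqref{eq:t}, $h\asymp h_0$ and $h=h_0(1+O(1/V))$. Substituting into \eqref{eq:almost}, and using $1\le h_0\le V$, we find
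\[
u^T(\cC^{-1}-\I-t_*\cH)u=\frac{(\cE\cdot u)^2}h+O\Big(\frac{(\cE\cdot u)^2}{h^2}+\delta^2\Big).
\]
In case (a), $t_*=t$ and $0\le d_i\le a_1S_i$, so $\delta^2\le a_1^2\|u\|^2/V$. In case (b), $|t-t_*|\lesssim a_1/V$ by \eqref{eq:ti}, and $\delta^2=V^{-1}\sum_ia_i\Delta_iu_i^2\le a_1u^T\cH u/V$.
\end{proof}

\subsection{The General Result}\label{sec:general}

\begin{thm}\label{thm:main}
There are absolute constants $K$ and $r_0$ with the following property. Let $n\ge1$, let $\cH$ be positive definite, let $x^*\in\R^n$, and let $\lambda\ge2\mu\ge2$. Put $L=\log(\lambda/\mu)$ and $r=\operatorname{tr}(\cH^2)/\|\cH\|^2$, and define $t$ and $h$ by \eqref{eq:def}. Then
\[
\boxed{\ \cC^{-1}=\I+t\cH+\frac{\cE\cE^T}h+\Omega,\ }
\]
where
\begin{equation}\label{eq:A}
\pm\Omega\preceq K\left(\min\Big\{\frac1r,\ \frac{t\|\cH\|}{\sqrt{L(L+r)}}\Big\}\,\I+\frac{\cE\cE^T}{h^2}\right).
\end{equation}
If $r\ge r_0$, then also
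\begin{equation}\label{eq:B}
\pm\Omega\preceq K\left(\frac{t\cH}{\sqrt{r\min\{r,L\}}}+\frac{\cE\cE^T}{h^2}\right).
\end{equation}
\end{thm}

\begin{proof}
As in \cite[Proposition~2]{SY}, an orthogonal change of coordinates preserves $\mathcal N(0,\I)$ and conjugates $\cH$, $\cC$ and $\cE\cE^T$ together. It does not change the law of $\Gamma$. We may thus take $\cH$ diagonal, normalize $\Phi(1)=L$, and apply Proposition~\ref{prp:diag}.

Lemma~\ref{lem:tilt}(ii) gives $a_1^2/V\le2/r$ and $(1+\Delta_1)V\gtrsim L$. Therefore
\[
\frac{a_1^2}{\Delta_1V}=\frac{a_1}{(1+\Delta_1)V}\le\min\Big\{\frac1{(1+\Delta_1)V},\ \frac{a_1}{\sqrt V}\cdot\frac1{\sqrt{(1+\Delta_1)V}}\Big\}\lesssim\min\Big\{\frac1L,\frac1{\sqrt{rL}}\Big\}.
\]
Since $t\asymp1$, this proves \eqref{eq:A}. If $\Delta_1\le1$, the same display gives $a_1/V\lesssim1/\sqrt{rL}$. If $\Delta_1>1$, then $V\ge r/8$, so $a_1/V\le8/r$. This proves \eqref{eq:B}.
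\end{proof}

Restricting the theorem to $\cE^\perp$ gives the uniform learning guarantee.

\begin{cor}\label{cor:uniform}
Let $\widehat\cH=(\cC^{-1}-\I)/t$. For all $u\perp\cE$,
\[
|u^T(\widehat\cH-\cH)u|\le\frac{K\|\cH\|\,\|u\|^2}{\sqrt{L(L+r)}},\qquad\text{and, if }r\ge r_0,\qquad|u^T(\widehat\cH-\cH)u|\le\frac{K\,u^T\cH u}{\sqrt{r\min\{r,L\}}}.
\]
When $x^*=0$, we have $\cE=0$ and these bounds hold on all of $\R^n$.
\end{cor}

The theorem of \cite{SY} is contained in the case $\mu=1$ of the next statement, with $\alpha=t$.

\begin{cor}\label{cor:SY}
For every landscape and all $\lambda\ge2\mu$,
\[
\|\cC^{-1}-\I-t\cH\|\lesssim\frac{1+\|x^*\|^2}r.
\]
For fixed $\cH$ and $x^*$, as $\lambda/\mu\to\infty$, we have $t\asymp(\lambda/\mu)^{2/n}$ and $\|t\cC\cH-\I\|=O\big((\mu/\lambda)^{2/n}\big)$. The constants in these last two estimates depend on $\cH$ and $x^*$.
\end{cor}

\begin{proof}
Let $a=1-R_1=t\Delta_1/(1+t\Delta_1)$. Proposition~\ref{prp:exact} gives $\|\cE\|\le a\|x^*\|$, and $h\ge ra^2/2$ as in Lemma~\ref{lem:tilt}(ii). So $\|\cE\|^2/h\le2\|x^*\|^2/r$, and \eqref{eq:A} gives the first claim.

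In the original scale, Proposition~\ref{prp:diag} says that $t\asymp s_0$, where $\Phi(s_0)=L$. On a fixed landscape, $\Phi(s)=\frac n2\log s+O(1)$ as $s\to\infty$. This gives the order of $t$. The first claim then yields $(t\cC\cH)^{-1}=\cH^{-1}\cC^{-1}/t=\I+O(1/t)$.
\end{proof}

\section{Sharpness}\label{sec:sharp}

\subsection{The Rates}

No other choice of the scalar $t$ improves the rates in the following examples.

\begin{prp}\label{prp:sharp}
Let $L$ and the integer $k$ exceed a sufficiently large absolute constant. Let $x^*=0$ and $\cH=\diag(1,\dots,1,\beta)$, with $k$ ones and $0<\beta\le1/2$. The following hold for every real $t'$.
\begin{enumerate}[(i)]
\item If $\beta=1/2$ and $k\ge16L$, then $\|\cC^{-1}-\I-t'\cH\|\gtrsim t\|\cH\|/\sqrt{L(L+r)}$.
\item If $\beta\le e^{-2L-2}$, then $\|\cH^{-1/2}(\cC^{-1}-\I-t'\cH)\cH^{-1/2}\|\gtrsim t/\sqrt{r\min\{r,L\}}$.
\end{enumerate}
\end{prp}

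\begin{proof}
Normalize as in Section~\ref{sec:threshold}. Here $n=k+1$, $r\asymp k$, $q=0$ and $\cC^{-1}-\I=\diag(t_i\Delta_i)$. We use case (b). By \eqref{eq:diff} and Lemma~\ref{lem:mom}, $\av{\zeta\zeta_i}=-1/V+O(V^{-3/2})$. So \eqref{eq:ti} gives
\[
t_i-t_*=\frac{a_i}V\big(1+O(V^{-1/2})\big).
\]
Lemma~\ref{lem:tilt}(ii) shows that $V\ge\min\{r/8,L/3\}$ is large, and that $ka_1^2\le4L$. Also $V\asymp W\asymp ka_1^2$. If $a_n\le\frac23a_1$, it follows that
\[
t_1-t_n\gtrsim\frac{a_1}V\asymp\frac1{ka_1}\gtrsim\frac1{\sqrt{r\min\{r,L\}}}.
\]
Every $t'$ is at distance at least $(t_1-t_n)/2$ from $t_1$ or from $t_n$. As $t\asymp1$, both claims follow once we check that $a_n\le\frac23a_1$.

In (i), $a_1\le1/2$, so $\Delta_1\le1$ and $a_n/a_1=(1+\Delta_1)/(2+\Delta_1)\le2/3$. In (ii), $L=\Phi(1)\ge\frac12(\log(1+\Delta_1)-1)$, so $a_n/a_1\le\beta(1+\Delta_1)\le1/e$.
\end{proof}

Taking $k=\lceil16L\rceil$ in (i) shows that the worst relative spectral error in Corollary~\ref{cor:uniform}, over all dimensions and landscapes, has order exactly $1/\log(\lambda/\mu)$ as $\lambda/\mu\to\infty$. Fixing a large $L$ and letting $k\to\infty$ shows that the order $r^{-1/2}$ is exact as well. Part (ii) shows that a large population cannot replace a large stable rank in \eqref{eq:B}.

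\subsection{The Two Corrections}

The identity cannot be omitted from the relation. In example (i), fix $L$ and let $k\to\infty$. Then $a_1\to0$ and $\cC\to\I$, although $\cH$ has condition number $2$.

The rank-one correction is needed too. Take $\mu=1$, $\lambda=2$, $\cH=\I$ and $n\ge2$, and let $x^*$ tend to infinity along the first positive axis. In the limit, the candidate with the larger first coordinate wins, and $\cC\to\diag(1-1/\pi,1,\dots,1)$. Thus $\cC^{-1}-\I$ tends to a rank-one matrix of norm $1/(\pi-1)$ in the direction of $\cE$. It stays away from all multiples of $\cH$, however large $r=n$ is.

\section{Discussion}\label{sec:disc}

Apart from one direction, rank-based selection adds an approximate multiple of the Hessian to the inverse covariance of the mutations. The limit of \cite{SY} is the regime in which this addition outweighs the identity. Subtracting the identity removes the need to reach that regime. For a spectral error $\varepsilon\|\cH\|$ on $\cE^\perp$, a ratio $\lambda/\mu\ge e^{K/\varepsilon}$ suffices on every positive quadratic landscape, and $\lambda=2\mu$ suffices when $r\ge K/\varepsilon^2$. For the Cigar, Ellipse and rotated Ellipse landscapes of \cite{SY} with condition number $\kappa$, one has $r\gtrsim n/(1+\log\kappa)$. The value of $t$ is not needed to recover the shape of the Hessian, so the construction uses ranks only.

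The theorem concerns the exact covariance in the static model. We have not estimated the sampling error from finitely many competitions, and we have not optimized the constants. For $\mu>1$ we pool the survivors. The covariances of their average and of the $\ell$-th best individual alone, both discussed in \cite{SY}, are different matrices and are not covered here.

\subsection*{Future Work: Beyond Quadratic Landscapes}

The log-concavity of $F$ and the matching of thresholds with tilted laws remain available for convex objective functions, whereas Proposition~\ref{prp:exact} is specific to quadratics. It would be interesting to know for which convex functions \eqref{eq:intro} holds with an averaged Hessian.

\appendix

\section{The Contour Integral}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:contour}]
Here $a_i,q_i,V$ and $v$ are evaluated at $s$. The continuous function $x\mapsto\E F(x-\Delta\xi-\Delta'\xi')$ has Laplace transform
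\[
\frac{\cL(\sigma)}{\sigma(1+\sigma\Delta)(1+\sigma\Delta')}.
\]
By \eqref{eq:laplace}, this transform is analytic off $(-\infty,0]$. By \eqref{eq:sector}, it is $O(|\sigma|^{-3/2})$ at infinity in the sector $|\arg\sigma|\le2\pi/3$, with a constant depending on the landscape. The inversion integral on $\operatorname{Re}\sigma=s$ thus converges absolutely. Between this line and $s(1+\gamma)$ there is no singularity, and $|e^{\sigma v}|\le e^{sv}$. Cauchy's theorem moves the integral to $s(1+\gamma)$ and gives \eqref{eq:rep}, with
\[
\pi_s(dw)=\frac{\cL(s)e^{sv}}{2\pi\mathrm i\,F(v)}\,M(w)\,dw,\qquad M(w)=\frac{\cL(s(1+w))\,e^{svw}}{(1+w)\,\cL(s)}.
\]
Taking $\Delta=\Delta'=0$ shows that the total mass is $1$. The prefactor has modulus $O(\sqrt V)$ by Lemma~\ref{lem:tilt}(iii).

Substituting \eqref{eq:laplace} gives
\[
\log M(w)=w-\log(1+w)+\frac12\sum_i\big(a_iw-\log(1+a_iw)\big)+\frac12\sum_i\frac{q_i^2w^2}{1+a_iw}.
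\]
Since $aw-\log(1+aw)=\int_0^a\frac{w^2}{1+bw}\,b\,db$, we can write
\[
\log M(w)=\frac12\int_{[0,1]}\frac{w^2}{1+bw}\,\nu(db),
\]
where $\nu$ is a positive measure of mass $1+\frac12\sum_ia_i^2+\|q\|^2=V$. On the upper ray of $\gamma$, the argument of $w^2/(1+bw)$ lies in $[2\pi/3,4\pi/3]$. The lower ray is its conjugate. Therefore
\[
|M(w)|\le\exp\Big(-\frac{V|w|^2}{4(1+|w|)}\Big)\qquad(w\in\gamma).
\]
As $V\ge1$, integration gives $\int|w|^k\,|d\pi_s|\lesssim_kV^{-k/2}$.

Differentiating the integral for $\log M$ and using \eqref{eq:sector}, we find on $\gamma$ that
\[
\frac{M'(w)}{M(w)}=Vw-V_1w^2+O(V|w|^3),\qquad V_1=\frac32\int b\,\nu(db)=O(V).
\]
Write $M_k=\int w^k\,d\pi_s$. The identities $\int_\gamma(w^kM(w))'\,dw=0$ for $k=0,2,1$ give, in this order,
\[
VM_1=O(1),\qquad2M_1+VM_3=O(V^{-1}),\qquad1+VM_2-V_1M_3=O(V^{-1}).
\]
These imply \eqref{eq:wmom}.
\end{proof}

\end{document}
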